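\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{On the complete monotonicity of the gamma quantiles in the reciprocal shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
It is proved that every quantile of the gamma distribution is a completely monotonic function of the reciprocal of the shape parameter. The main step is to show that the coefficients in the power series for the inverse incomplete gamma function, which are rational functions of the shape parameter, have only real and simple zeros.
\end{abstract}

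\section{Introduction}
Let $0<p<1$ and $x>0$. We denote by $m_p(x)$ the solution of
\begin{equation}
\label{eq:m}
\frac{1}{\Gamma(x)}\int_0^{m_p(x)}t^{x-1}e^{-t}\,dt=p,
\end{equation}
that is, the $p$-quantile of the gamma distribution with shape $x$ and unit scale. Much of the work on its dependence on $x$ goes back to a conjecture of Chen and Rubin \cite{CR} about the median $m_{1/2}$, settled for integer shapes by Alm \cite{Alm}. Berg and Pedersen proved that $0<m_{1/2}'<1$ and $m_{1/2}''>0$ on $(0,\infty)$, see \cite{BP1} and \cite{BP2}. These results concern one value of $p$ and at most two derivatives. For bounds on the median see \cite{L1} and \cite{L2}, and for expansions of $m_p$ at infinity see \cite{T} and \cite{NOD}.

Derivatives of all orders were considered by Pedersen \cite{P}, in the limit $x\to0$. He showed that
$$
u_p(x)=p^{-1/x}m_p(x)
$$
is smooth up to the origin, where its derivatives do not depend on $p$, and he deduced that for each $n\geq 0$
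\begin{equation}
\label{eq:pedersen}
x^{2n}m_p^{(n)}(x)\sim e^{-\gamma}(-\log p)^np^{1/x},\quad x\to0.
\end{equation}
Here $\gamma$ is Euler's constant. Near the origin $m_p$ and its derivatives thus behave as if $m_p$ were a single exponential function of $1/x$. Our main result is that $m_p$ is, on the whole half-line, a positive superposition of such exponentials, of which \eqref{eq:pedersen} displays the first.

Recall that a function $f$ on $(0,\infty)$ is completely monotonic if $(-1)^nf^{(n)}\geq0$ for all $n\geq0$. By Bernstein's theorem this means that $f$ is the Laplace transform of a positive measure on $[0,\infty)$, see \cite[Chapter 1]{SSV}.

\begin{thm}
\label{thm:main}
For every $p\in(0,1)$ the functions $y\mapsto m_p(1/y)$ and $y\mapsto u_p(1/y)$ are completely monotonic on $(0,\infty)$. More precisely,
\begin{equation}
\label{eq:main}
m_p(x)=\int_{[-\log p,\infty)}e^{-t/x}\,d\mu_p(t),\quad x>0,
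\end{equation}
where $\mu_p$ consists of a positive density on $(-\log p,\infty)$ and of positive point masses at the points $-n\log p$, $n\geq1$. The mass at $-\log p$ equals $e^{-\gamma}$.
\end{thm}

Some consequences are collected in Section \ref{sec:consequences}. The function $u_p$ is increasing, $x\log m_p(x)$ is convex, and the product moments of the order statistics of a gamma sample are completely monotonic in $1/x$. Moreover $m_p^{(n)}(x)>0$ for $0<x\leq-\log p/(4n)$, and the constant $4$ is best possible as $n\to\infty$. In fact $m_p^{(n)}$ changes sign for all large $n$, so the passage from $x$ to $1/x$ is essential.

The proof uses a power series known from numerical work. For $x\neq0,-1,-2,\ldots$ put
\begin{equation}
\label{eq:E}
E_x(z)=\sum_{l=0}^{\infty}\frac{x}{x+l}\frac{(-z)^l}{l!}=e^{-z}\sum_{l=0}^{\infty}\frac{z^l}{(x+1)_l},
\end{equation}
where $(x+1)_l=(x+1)\cdots(x+l)$. This entire function is related to the incomplete gamma function $\Gamma(x,z)=\int_z^{\infty}t^{x-1}e^{-t}\,dt$ by
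\begin{equation}
\label{eq:E-Gamma}
\Gamma(x)-\Gamma(x,z)=z^xE_x(z)/x,
\end{equation}
see \cite[\S 8.7]{dlmf}. Let
$$
Z_x(r)=\sum_{n=1}^{\infty}c_n(x)r^n
$$
be the inverse of $z\mapsto zE_x(z)^{1/x}$ near the origin. Then $c_1=1$ and
$$
c_2(x)=\frac{1}{x+1},\quad c_3(x)=\frac{3x+5}{2(x+1)^2(x+2)},\quad c_4(x)=\frac{8x^2+33x+31}{3(x+1)^3(x+2)(x+3)}.
$$
Gil, Segura and Temme \cite[Section 3.1]{GST} use the first terms of this series to approximate $m_p$ for small $p$. Recursions for series of this kind are derived from differential equations in \cite{SS}.

In Theorem \ref{thm:zeros} it is shown that the zeros of every $c_n$ are real and simple, and that they are separated by explicit rational numbers. This requires a study of $\Gamma(x,z)$ for \emph{negative} $x$. In Theorem \ref{thm:a_n} the position of the zeros is used to prove that each of the functions
\begin{equation}
\label{eq:a_n}
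a_n(x)=\Gamma(1+x)^{n/x}c_n(x)
\end{equation}
is completely monotonic in $1/x$. The link to the quantiles is the following elementary lemma.

\begin{lemma}
\label{lemma:series}
For $n\geq2$,
\begin{equation}
\label{eq:recursion}
(n-1)c_n(x)=\sum_{l=1}^{n-1}\frac{1}{(x+1)_l}\sum_{\substack{n_0+\cdots+n_l=n\\ n_0,\ldots,n_l\geq1}}c_{n_0}(x)\cdots c_{n_l}(x).
\end{equation}
In particular $c_n$ is a rational function which is finite and positive on $(-1,\infty)$. For all $x>0$ and $p\in(0,1)$,
\begin{equation}
\label{eq:series}
m_p(x)=\sum_{n=1}^{\infty}a_n(x)p^{n/x}.
\end{equation}
\end{lemma}
\begin{proof}
Put $W(z)=zE_x(z)^{1/x}$. From $xE_x(z)+zE_x'(z)=xe^{-z}$ we get $zW'(z)/W(z)=e^{-z}/E_x(z)$. By \eqref{eq:E} the inverse function therefore satisfies
$$
rZ_x'(r)=\sum_{l=0}^{\infty}\frac{Z_x(r)^{l+1}}{(x+1)_l},
$$
and \eqref{eq:recursion} follows by comparing coefficients.

Let $x>0$. By \eqref{eq:E-Gamma}, $W$ maps $[0,\infty)$ onto $I=[0,\Gamma(1+x)^{1/x})$, and it has a positive derivative. Its inverse is thus real analytic on $I$. Since the coefficients of $Z_x$ are positive, Pringsheim's theorem shows that the series converges to this inverse on all of $I$. Finally, \eqref{eq:m} states that $W(m_p(x))=(p\Gamma(1+x))^{1/x}$.
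\end{proof}

\section{The zeros of $c_n$}
\label{sec:zeros}
In this section $n\geq1$ is fixed, and we write
$$
d_k=\left\lfloor\frac{n-1}{k}\right\rfloor,\quad k\geq1.
$$
For $k\geq2$ the number of integers in $[1,u]$ that are not divisible by $k$ is
$$
\iota_k(u)=\lfloor u\rfloor-\lfloor u/k\rfloor .
$$
Let $j$ be a positive integer not divisible by $k$. Then $\iota_k(j)=\lceil(k-1)j/k\rceil$, so $j<kn/(k-1)$ exactly when $\iota_k(j)\leq n$. Also, $j\geq n$ exactly when $\iota_k(j)>\iota_k(n-1)=n-1-d_k$. Hence the interval $[n,kn/(k-1))$ contains $d_k+1$ integers not divisible by $k$. We denote them by $j_{k,0}<\cdots<j_{k,d_k}$ and note that
\begin{equation}
\label{eq:iota}
\iota_k(j_{k,l})=n-d_k+l,\quad 0\leq l\leq d_k.
\end{equation}

\begin{thm}
\label{thm:zeros}
The poles of $c_n$ are the points $-k$, $1\leq k\leq n-1$, and the pole at $-k$ has order $d_k$. All zeros of $c_n$ are real and simple. There is exactly one in each of the intervals
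\begin{equation}
\label{eq:intervals}
\left(-\frac{kn}{j_{k,l-1}},-\frac{kn}{j_{k,l}}\right)\subset(-k,-k+1),\quad k\geq2,\quad 1\leq l\leq d_k,
\end{equation}
and there are no others.
\end{thm}

We prove this by finding the sign of $c_n$ at the ends of the intervals \eqref{eq:intervals} and comparing with the degree of the numerator. The degree and the signs at the poles come first. The coefficient of $z^r$ in a power series $f$ is denoted by $[z^r]f$, so that Lagrange's inversion formula reads
\begin{equation}
\label{eq:lagrange}
nc_n(x)=[z^{n-1}]E_x(z)^{-n/x}.
\end{equation}

\begin{lemma}
\label{lemma:poles}
The function $c_n(x)\prod_{k\geq1}(x+k)^{d_k}$ is a polynomial of degree $\sum_{k\geq2}d_k$. For every $k\geq1$,
$$
(-1)^{n-1+d_k}\lim_{x\to-k}(x+k)^{d_k}c_n(x)>0.
$$
\end{lemma}
\begin{proof}
In each term of \eqref{eq:recursion} we have $l+\sum_i(n_i-1)=n-1$. Using this, three facts follow by induction on $n$.

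First, $c_n$ has poles only at negative integers, and the order at $-k$ is at most $d_k$. Indeed, the order of the pole of a term is at most $\lfloor l/k\rfloor+\sum_i\lfloor(n_i-1)/k\rfloor\leq d_k$. Secondly, $x^{n-1}c_n(x)$ has a finite positive limit as $x\to\infty$. Since $d_1=n-1$, these two facts give the first assertion. Thirdly, $(1-k)_l$ has the sign $(-1)^l$ for $l<k$, and hence
\begin{equation}
\label{eq:small}
(-1)^{r}c_{r+1}(-k)>0,\quad 0\leq r<k.
\end{equation}

Now put $d=d_k$ and write $n-1=dk+r$, where $0\leq r<k$. Let $A_x$ be the first series in \eqref{eq:E} with the term $l=k$ removed. Its coefficients are regular at $x=-k$, and \eqref{eq:lagrange} gives
$$
nc_n(x)=\sum_{l=0}^{d}\binom{-n/x}{l}\left(\frac{(-1)^kx}{k!\,(x+k)}\right)^l[z^{n-1-lk}]A_x(z)^{-n/x-l}.
$$
We have $n/k-d=(r+1)/k$, and $A_x$ agrees with $E_x$ up to order $r$. Another application of \eqref{eq:lagrange} therefore yields
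$$
\lim_{x\to-k}(x+k)^dnc_n(x)=\binom{n/k}{d}\left(\frac{(-1)^{k+1}}{(k-1)!}\right)^d(r+1)c_{r+1}(-k).
$$
The binomial coefficient is positive, so by \eqref{eq:small} the limit is non-zero and has the sign $(-1)^{(k+1)d+r}=(-1)^{n-1+d}$.
\end{proof}

The next proposition is the central step of the paper.

\begin{prop}
\label{prop:sign}
Let $k\geq2$, and let $j$ be an integer not divisible by $k$ such that $n<j<kn/(k-1)$. Then
$$
(-1)^{\iota_k(j)}c_n(-kn/j)<0.
$$
\end{prop}

Formula \eqref{eq:lagrange} expresses $c_n$ as an integral over a small circle, which cannot be moved past the zeros of $E_x$. We shall replace the integrand by a finite sum of powers of $\Gamma(x,z)$, a function without zeros in the cut plane when $x<0$. The circle can then be opened up into a path along which no cancellation occurs. Two lemmas are needed, one about the finite sum and one about the path. Logarithms and powers are principal throughout.

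\begin{lemma}
\label{lemma:binomial}
Suppose that $\tau>0$ is not an integer, let $N=\lfloor\tau\rfloor$ and put
$$
B_\tau(w)=\sum_{l=0}^{N}\binom{\tau}{l}(-w)^l.
$$
Then
\begin{enumerate}
\item[(a)] $(-1)^NB_\tau(w)>0$ for $w\geq1$,
\item[(b)] $(-1)^N\im\left((\zeta-1)^\tau-\zeta^\tau B_\tau(1/\zeta)\right)>0$ for $\im\zeta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is trivial for $N=0$. For $N\geq1$ it follows by induction, since $B_\tau'=-\tau B_{\tau-1}$ and $(-1)^NB_\tau(1)=\binom{\tau-1}{N}>0$.

Let $\omega=\tau-N\in(0,1)$. For $l>N$, Euler's beta integral and the reflection formula give
$$
(-1)^l\binom{\tau}{l}=\frac{\Gamma(l-\tau)}{\Gamma(-\tau)\,l!}=(-1)^{N+1}\frac{\sin\pi\omega}{\pi}\int_0^1v^{l-\tau-1}(1-v)^\tau\,dv.
$$
We multiply by $\zeta^{\tau-l}$ and sum over $l>N$ to obtain
$$
(\zeta-1)^\tau-\zeta^\tau B_\tau(1/\zeta)=(-1)^{N+1}\frac{\sin\pi\omega}{\pi}\int_0^1\frac{\zeta^\omega}{\zeta-v}\,v^{-\omega}(1-v)^\tau\,dv.
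$$
This holds in the upper half-plane for $|\zeta|>1$, and hence in all of it by analytic continuation. There we have $0<\omega\arg\zeta<\arg(\zeta-v)<\pi$, so that $\zeta^\omega/(\zeta-v)$ has negative imaginary part. This proves (b).
\end{proof}

Let $k\geq2$ and $k-1<b<k$. In the cut plane $\Omega=\mathbb C\setminus(-\infty,0]$ we have, by \cite[8.6.4]{dlmf},
$$
\Gamma(-b,z)=z^{-b}e^{-z}S(z),\quad\text{where}\quad S(z)=\frac{1}{\Gamma(1+b)}\int_0^\infty\frac{v^be^{-v}}{z+v}\,dv.
$$
These functions extend holomorphically from the upper half-plane across the negative axis, and \emph{values on the negative axis are always taken from above}. By the Stieltjes inversion formula, $\im S(-v)=-\pi v^be^{-v}/\Gamma(1+b)$ for $v>0$. Together with the integral defining $S$ this shows that
\begin{equation}
\label{eq:S}
\im S(z)<0\quad\text{and}\quad\im(zS(z))>0\quad\text{if $\im z>0$ or $z<0$}.
\end{equation}
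Consequently
\begin{equation}
\label{eq:q}
q(z)=z+b\log z-\log S(z)+\log|\Gamma(-b)|
\end{equation}
is holomorphic in $\Omega$, is real on the positive axis, and extends across the negative axis from above. We have $e^{-q(z)}=\Gamma(-b,z)/|\Gamma(-b)|$, and therefore $q'(z)=1/(zS(z))$. The sign of $\Gamma(-b)$ is $(-1)^k$, so \eqref{eq:E-Gamma} takes the form
\begin{equation}
\label{eq:E-q}
\kappa z^{-b}E_{-b}(z)=e^{-q(z)}-(-1)^k,\quad\text{where}\quad\kappa=\frac{1}{b\,|\Gamma(-b)|}.
\end{equation}
The function $E_{-b}(-v)=\sum_{l}\frac{b}{b-l}\frac{v^l}{l!}$ equals $1$ at $v=0$ and tends to $-\infty$ as $v\to\infty$. Thus $E_{-b}$ has a largest negative zero, which we call $z_0$.

\begin{lemma}
\label{lemma:path}
\begin{enumerate}
\item[(a)] For $z_0<z<0$ we have $q(z)=ik\pi-\log\zeta(z)$, where $\zeta(z)\neq1$ and $\arg(\zeta(z)-1)=\pi(k-b)$.
\item[(b)] There is a smooth curve $z(s)$, $s\geq0$, with $z(0)=z_0$, such that
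$$
q(z(s))=ik\pi+s,\quad\im z'(s)>0,\quad\im z(s)\leq k\pi
$$
for all $s\geq0$, and $\re z(s)\to\infty$ as $s\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z_0\leq z<0$ put $\zeta(z)=(-1)^ke^{-q(z)}$. By \eqref{eq:E-q},
$$
\zeta(z)=1+\kappa e^{i\pi(k-b)}|z|^{-b}E_{-b}(z),
$$
and $E_{-b}$ is positive on $(z_0,0)$. The number $ik\pi-q(z)$ is a logarithm of $\zeta(z)$. Its imaginary part is $\pi(k-b)+\arg S(z)$, which lies in $(-\pi,\pi)$ by \eqref{eq:S}, so it is the principal logarithm. This proves (a), and it shows that $q(z_0)=ik\pi$.

Let $z(s)$ be the solution of
$$
z'=zS(z),\quad z(0)=z_0.
$$
By \eqref{eq:S} it enters the upper half-plane, and $\im z'(s)>0$ as long as it exists. We have
$$
|zS(z)-1|\leq\frac{1}{\Gamma(1+b)}\int_0^\infty\frac{v^{b+1}e^{-v}}{|z+v|}\,dv.
$$
In any half-plane $\im z\geq\delta>0$ the right-hand side is bounded, and it tends to $0$ as $|z|\to\infty$ by dominated convergence. Hence the solution exists for all $s\geq0$. Since $q'=1/(zS)$ we get $q(z(s))=ik\pi+s$. Taking imaginary parts in \eqref{eq:q} and using \eqref{eq:S} we find that $\im z(s)\leq k\pi$. Finally, $q$ is bounded on compact subsets of the upper half-plane, so $|z(s)|\to\infty$. Thus $z'(s)\to1$, and $\re z(s)\to\infty$.
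\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
We use the notation above with $b=kn/j\in(k-1,k)$. Put $\tau=n/b=j/k$, which is not an integer, and let $N=\lfloor\tau\rfloor$ and
$$
\varepsilon=(-1)^{j+N}=(-1)^{\iota_k(j)}.
$$
The function
$$
T(z)=e^{-\tau q(z)}B_\tau\left((-1)^ke^{q(z)}\right)=\sum_{l=0}^N(-1)^{(k+1)l}\binom{\tau}{l}e^{-(\tau-l)q(z)}
$$
is holomorphic in $\Omega$ and real on the positive axis. Let $F$ be a primitive of $T$ in $\Omega$ which is also real on the positive axis.

We first express $c_n(-b)$ in terms of $F$. By \eqref{eq:E-q}, $e^{q(z)}\to0$ as $z\to0$ in $\Omega$, uniformly in $\arg z$. For small $z\in\Omega$,
$$
\kappa^\tau z^{-n}E_{-b}(z)^\tau=e^{-\tau q(z)}\left(1-(-1)^ke^{q(z)}\right)^\tau,
$$
because both sides are holomorphic and, by \eqref{eq:E-q}, agree for $z>0$. The right-hand side equals $T(z)+O(|e^{q(z)}|^{N+1-\tau})=T(z)+o(1)$. Hence \eqref{eq:lagrange} and the symmetry $F(\bar z)=\overline{F(z)}$ give
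\begin{equation}
\label{eq:c-F}
\kappa^\tau nc_n(-b)=\lim_{r\to0}\frac{1}{2\pi i}\int_{|z|=r}T(z)\,dz=\frac1\pi\lim_{r\to0}\im F(-r).
\end{equation}

Next we follow $\varepsilon\im F$ along the path which runs from $0$ to $z_0$ on the negative axis and then continues along the curve in Lemma \ref{lemma:path}. Note that $e^{-ik\pi\tau}=(-1)^j$. For $z_0<z<0$, Lemma \ref{lemma:path}(a) gives
$$
T(z)=(-1)^j\zeta^\tau B_\tau(1/\zeta),\quad\zeta=\zeta(z).
$$
Here $\im\zeta>0$, and $(\zeta-1)^\tau$ is real because $(k-b)\tau=j-n$ is an integer. Lemma \ref{lemma:binomial}(b) now shows that $\varepsilon\im T(z)<0$. Thus $\varepsilon\im F$ increases strictly as $z$ moves to the left from $0$ to $z_0$. On the curve,
$$
\varepsilon T(z(s))=(-1)^Ne^{-\tau s}B_\tau(e^s)>0
$$
by Lemma \ref{lemma:binomial}(a). Since $\im z'(s)>0$, the function $\varepsilon\im F$ increases strictly along the curve as well.

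For large $s$, $\im F(z(s))$ is the imaginary part of the integral of $T$ over the vertical segment from $\re z(s)$ to $z(s)$. This segment has length at most $k\pi$. As $\re z\to\infty$ we have $|S(z)|\leq1/\re z$, so that $\re q(z)\to\infty$ and $T(z)\to0$ uniformly. Therefore $\im F(z(s))\to0$.

We have shown that $\varepsilon\im F$ increases strictly along the whole path and tends to $0$ at its far end. Its limit at the initial point is then negative, and \eqref{eq:c-F} yields $\varepsilon c_n(-b)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
The assertion about the poles is contained in Lemma \ref{lemma:poles}. Let $k\geq2$. If $j_{k,l}>n$, then $c_n(-kn/j_{k,l})$ has the sign $(-1)^{n-1+d_k+l}$, by Proposition \ref{prop:sign} and \eqref{eq:iota}. The only other possibility is that $l=0$ and $j_{k,0}=n$. The point in question is then $-k$, and by Lemma \ref{lemma:poles} the same formula gives the sign of $c_n$ immediately to the right of it.

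Hence $c_n$ has a zero in each of the intervals \eqref{eq:intervals}. These intervals are disjoint, and their number is $\sum_{k\geq2}d_k$. By Lemma \ref{lemma:poles} this is the total number of complex zeros of $c_n$, counted with multiplicity.
\end{proof}

\section{Complete monotonicity of the quantiles}
\label{sec:cm}
The functions $a_n$ in \eqref{eq:a_n} have the positive limits $a_n(0)=e^{-n\gamma}c_n(0)$ at the origin.

\begin{thm}
\label{thm:a_n}
For each $n\geq1$ there is a bounded, continuous and positive function $H_n$ on $(0,\infty)$ such that
\begin{equation}
\label{eq:log-a_n}
\log\frac{a_n(1/y)}{a_n(0)}=\int_0^\infty\frac{H_n(\lambda)}{(y+\lambda)^2}\,d\lambda,\quad y>0.
\end{equation}
In particular $y\mapsto a_n(1/y)$ is completely monotonic.
\end{thm}

For $n=1$ this is a representation of $\log\Gamma(1+x)/x$ of a known type, compare \cite{B}. For $n\geq2$ the poles of $c_n$ give negative contributions, and we have to show that they are outweighed by the zeros and the gamma factor.

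Fix $n$, and let $\Xi$ be the set of those $\xi>1$ for which $c_n(-\xi)=0$. Define
$$
\eta(\lambda)=\sum_{1\leq l<1/\lambda}(n\lambda-d_l)+\#\{\xi\in\Xi:\xi<1/\lambda\},\quad\lambda>0.
$$
This function is bounded, and it vanishes for $\lambda\geq1$.

\begin{lemma}
\label{lemma:eta}
For $y>0$,
$$
\log\frac{a_n(1/y)}{a_n(0)}=\int_0^1\frac{\eta(\lambda)}{y+\lambda}\,d\lambda.
$$
\end{lemma}
\begin{proof}
Let $x=1/y$. By Theorem \ref{thm:zeros},
$$
\frac{c_n(x)}{c_n(0)}=\prod_{\xi\in\Xi}\left(1+\frac x\xi\right)\prod_{l\geq1}\left(1+\frac xl\right)^{-d_l},
$$
and for any $\xi>0$ we have $\log(1+x/\xi)=\int_0^{1/\xi}d\lambda/(y+\lambda)$. The Weierstrass product for the gamma function gives
$$
\frac{\log\Gamma(1+x)}{x}+\gamma=\sum_{l=1}^\infty\left(\frac1l-y\log\left(1+\frac{1}{ly}\right)\right)=\sum_{l=1}^\infty\int_0^{1/l}\frac{\lambda}{y+\lambda}\,d\lambda.
$$
The lemma follows by inserting these relations in \eqref{eq:a_n}.
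\end{proof}

The function $\eta$ need not be positive. For $n=3$, for example, it equals $3\lambda-2$ on $(3/5,1)$. Its primitive, however, is positive.

\begin{lemma}
\label{lemma:H}
For all $\Lambda>0$,
$$
\int_0^\Lambda\eta(\lambda)\,d\lambda\geq\min\left\{\frac\Lambda2,\frac{7}{16n}\right\}.
$$
\end{lemma}
\begin{proof}
We may assume that $\Lambda\leq1$. We compare $\eta$ with the sawtooth function $\sigma(u)=u-\lfloor u\rfloor-1/2$. Its primitive $\int_0^u\sigma$ vanishes at the integers and takes its values in $[-1/8,0]$.

Let $k\geq2$ and $1/k<\lambda<1/(k-1)$. Put $u=kn\lambda\in(n,kn/(k-1))$ and $J_k=j_{k,d_k}$. By Theorem \ref{thm:zeros}, $\Xi$ has $d_2+\cdots+d_{k-1}$ elements in $(1,k-1]$. Since $d_1=n-1$ it follows that
$$
\eta(\lambda)=u-\frac uk-(n-1)+M,\quad\text{where}\quad M=\#\left\{\xi\in\Xi:u<\frac{kn}{\xi}<\frac{kn}{k-1}\right\}.
$$
Now $u-u/k=\iota_k(u)+\sigma(u)-\sigma(n\lambda)$, and so
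$$
\eta(\lambda)+\sigma(n\lambda)=\sigma(u)+\iota_k(u)-n+1+M.
$$
Suppose that $u<J_k$. By \eqref{eq:iota}, exactly $n-\iota_k(u)$ of the integers $j_{k,l}$ exceed $u$. By Theorem \ref{thm:zeros} there is a number $kn/\xi$ between any two consecutive ones. Hence $M\geq n-\iota_k(u)-1$. If instead $u\geq J_k$, then $\iota_k(u)=n$ and $M=0$. We conclude that
$$
\eta(\lambda)+\sigma(n\lambda)\geq\beta(\lambda),\quad\text{where}\quad
\beta(\lambda)=\begin{cases}\sigma(kn\lambda),&kn\lambda<J_k,\\ 1/2,&kn\lambda\geq J_k.\end{cases}
$$
This defines $\beta$ almost everywhere on $(0,1)$. Since $\int_0^\Lambda\sigma(n\lambda)\,d\lambda\leq0$, we have $\int_0^\Lambda\eta\geq\int_0^\Lambda\beta$.

If $k>n$ then $J_k=n$. Thus $\beta=1/2$ almost everywhere on $(0,1/n)$, which settles the case $\Lambda\leq1/n$. For any $k\geq2$ the numbers $n$ and $J_k$ are integers, so the integral of $\beta$ over the whole interval $(1/k,1/(k-1))$ is non-negative. The integral over an initial part of this interval is at least $-1/(8kn)\geq-1/(16n)$. For $\Lambda>1/n$ we therefore obtain
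$$
\int_0^\Lambda\beta(\lambda)\,d\lambda\geq\frac1{2n}-\frac1{16n}=\frac{7}{16n},
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:a_n}]
Put $H_n(\Lambda)=\int_0^\Lambda\eta(\lambda)\,d\lambda$. This function is continuous, constant on $[1,\infty)$, and positive by Lemma \ref{lemma:H}. Integration by parts in Lemma \ref{lemma:eta} gives \eqref{eq:log-a_n}. The right-hand side of \eqref{eq:log-a_n} is the Laplace transform of the positive, bounded and continuous function
$$
h_n(t)=t\int_0^\infty e^{-t\lambda}H_n(\lambda)\,d\lambda,\quad t>0.
$$
Exponentiating, we get
\begin{equation}
\label{eq:a_n-laplace}
a_n(1/y)=a_n(0)\left(1+\int_0^\infty e^{-yt}\rho_n(t)\,dt\right),\quad\text{where}\quad\rho_n=\sum_{l=1}^\infty\frac{h_n^{*l}}{l!}>0.
\end{equation}
Here $h_n^{*l}$ is the $l$-fold convolution on $(0,\infty)$, and the series converges locally uniformly because $h_n$ is bounded.
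\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $L=-\log p$, and let $\rho_n(t)=0$ for $t\leq0$. We insert \eqref{eq:a_n-laplace} in \eqref{eq:series} and use that $p^{n/x}=e^{-nL/x}$. All terms are positive, so \eqref{eq:main} holds with
$$
d\mu_p(t)=\sum_{n=1}^\infty a_n(0)\bigl(d\delta_{nL}(t)+\rho_n(t-nL)\,dt\bigr),
$$
where $\delta_{nL}$ is the unit mass at $nL$. The mass at $L$ is $a_1(0)=e^{-\gamma}$. Finally, $u_p(1/y)$ is the Laplace transform of $\mu_p$ translated by $-L$, which is a positive measure on $[0,\infty)$.
\end{proof}

\begin{rem}
Since $m_p(1/y)\sim e^{-\gamma}p^y$ as $y\to\infty$, the function $e^{cy}m_p(1/y)$ is not completely monotonic for any $c>-\log p$. Nor is $m_p(y^{-\alpha})$ for any $\alpha>1$, because a non-zero completely monotonic function decays at most exponentially.
\end{rem}

\section{Some consequences}
\label{sec:consequences}
We continue to write $L=-\log p$. The first corollary contains a counterpart of \eqref{eq:pedersen} which is valid for all $x$.

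\begin{cor}
\label{cor:inequalities}
For all $p\in(0,1)$, $n\geq0$ and $x>0$,
$$
\left(x^2\partial_x\right)^nu_p(x)>0\quad\text{and}\quad\left(x^2\partial_x\right)^nm_p(x)>e^{-\gamma}(-\log p)^np^{1/x}.
$$
In particular $u_p$ is strictly increasing. The function $x\log m_p(x)$ is strictly convex on $(0,\infty)$.
\end{cor}
\begin{proof}
The two left-hand sides equal $\int(t-L)^ne^{-(t-L)/x}\,d\mu_p(t)$ and $\int t^ne^{-t/x}\,d\mu_p(t)$, and the inequalities follow from the description of $\mu_p$. Since $\mu_p$ is not a point mass, the Cauchy--Schwarz inequality shows that $f(y)=\log m_p(1/y)$ satisfies $f''>0$. The second derivative of $xf(1/x)$ is $x^{-3}f''(1/x)$.
\end{proof}

\begin{rem}
Let $Q(x,b)$ be the $p$-quantile of the beta distribution with parameters $x$ and $b$. Askitis \cite[Remark 1.6]{A} conjectured that $-x\log Q(x,b)$ is concave in $x$ when $b>1$. Since $bQ(x,b)\to m_p(x)$ as $b\to\infty$, the last assertion of Corollary \ref{cor:inequalities} is the limiting case of this conjecture. Finite values of $b$ are not treated here.
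\end{rem}

\begin{cor}
Let $X_{(1)}\leq\cdots\leq X_{(N)}$ be the order statistics of $N$ independent gamma variables with shape $x$ and unit scale, and let $r_1,\ldots,r_N$ be non-negative integers. Then $\mathbb E\bigl(X_{(1)}^{r_1}\cdots X_{(N)}^{r_N}\bigr)$ is a completely monotonic function of $1/x$.
\end{cor}
\begin{proof}
The moment is finite and equals
$$
N!\int_{0<p_1<\cdots<p_N<1}m_{p_1}(x)^{r_1}\cdots m_{p_N}(x)^{r_N}\,dp_1\cdots dp_N.
$$
Complete monotonicity is preserved under products and under convergent integrals with respect to positive measures.
\end{proof}

By \eqref{eq:pedersen}, each derivative of $m_p$ is positive close to the origin. The representation \eqref{eq:main} tells us how far this extends.

\begin{cor}
Let $p\in(0,1)$. For every $n\geq1$,
$$
m_p^{(n)}(x)>0\quad\text{for}\quad0<x\leq\frac{-\log p}{4n}.
$$
For all sufficiently large $n$ the function $m_p^{(n)}$ changes sign, and its smallest positive zero is asymptotic to $-\log p/(4n)$ as $n\to\infty$.
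\end{cor}
\begin{proof}
We have $x^n\partial_x^ne^{-t/x}=\phi_n(t/x)$, where
$$
\phi_n(v)=(-1)^n\sum_{l=1}^\infty l(l+1)\cdots(l+n-1)\frac{(-v)^l}{l!}
$$
is the product of $e^{-v}$ and a monic polynomial. Hence
\begin{equation}
\label{eq:derivative}
x^nm_p^{(n)}(x)=\int_{[L,\infty)}\phi_n(t/x)\,d\mu_p(t).
\end{equation}
The series shows that $v\phi_n''+v\phi_n'+n\phi_n=0$, so $\psi_n(v)=e^{v/2}\phi_n(v)$ satisfies
$$
\psi_n''=\left(\frac14-\frac nv\right)\psi_n.
$$
For large $v$ we have $\psi_n>0$ and $\psi_n'<0$. On $[4n,\infty)$ the function $\psi_n$ is convex wherever it is positive, so both inequalities persist down to $v=4n$. By \eqref{eq:derivative} this proves the first assertion.

Let $0<\delta<1/2$. On $[4n(1-2\delta),4n(1-\delta)]$ we have $n/v-1/4\geq\delta/4$. By Sturm's comparison theorem $\phi_n$ has at least three zeros in this interval when $n$ is large, and they are simple. The largest point $v_n$ at which $\phi_n$ has a negative local minimum therefore exists for large $n$, and it satisfies $v_n<4n$ and $v_n\sim4n$.

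The function $\phi_n^2+v(\phi_n')^2/n$ has the derivative $(1-2v)(\phi_n')^2/n$, so it decreases for $v\geq1/2$. Since also $\psi_n$ decreases on $[4n,\infty)$, we get
$$
|\phi_n(v)|\leq|\phi_n(v_n)|\min\{1,e^{2n-v/2}\},\quad v\geq v_n.
$$
Consider now the quotient $\phi_n(v_nt/L)/|\phi_n(v_n)|$. It equals $-1$ for $t=L$, and it tends to $0$ for each $t>L$. Once $v_n\geq3n$, its absolute value on $[L,\infty)$ is at most $e^{1-t/(2L)}$, which is $\mu_p$-integrable. With $x_n=L/v_n$, dominated convergence in \eqref{eq:derivative} gives
$$
\lim_{n\to\infty}\frac{x_n^nm_p^{(n)}(x_n)}{|\phi_n(v_n)|}=-e^{-\gamma}.
$$
Thus $m_p^{(n)}(x_n)<0$ for large $n$. Since $x_n\sim L/(4n)$, the corollary follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alm} S.~E. Alm, Monotonicity of the difference between median and mean of gamma distributions and of a related Ramanujan sequence, \emph{Bernoulli} \textbf{9} (2003), 351--371.

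\bibitem{A} D. Askitis, Logarithmic concavity of the inverse incomplete beta function with respect to parameter, arXiv:1710.09708.

\bibitem{B} C. Berg, Integral representation of some functions related to the gamma function, \emph{Mediterr. J. Math.} \textbf{1} (2004), 433--439.

\bibitem{BP1} C. Berg and H.~L. Pedersen, The Chen--Rubin conjecture in a continuous setting, \emph{Methods Appl. Anal.} \textbf{13} (2006), 63--88.

\bibitem{BP2} C. Berg and H.~L. Pedersen, Convexity of the median in the gamma distribution, \emph{Ark. Mat.} \textbf{46} (2008), 1--6.

\bibitem{CR} J. Chen and H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, \emph{Statist. Probab. Lett.} \textbf{4} (1986), 281--283.

\bibitem{GST} A. Gil, J. Segura and N.~M. Temme, Efficient and accurate algorithms for the computation and inversion of the incomplete gamma function ratios, \emph{SIAM J. Sci. Comput.} \textbf{34} (2012), A2965--A2981.

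\bibitem{L1} R.~F. Lyon, Tight bounds for the median of a gamma distribution, \emph{PLoS ONE} \textbf{18} (2023), e0288601.

\bibitem{L2} R.~F. Lyon, Analytic and optimized approximations to the median of the gamma distribution, arXiv:2611.14429.

\bibitem{NOD} G. Nemes and A.~B. Olde Daalhuis, Asymptotic expansions for the incomplete gamma function in the transition regions, \emph{Math. Comp.} \textbf{88} (2019), 1805--1827.

\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}, https://dlmf.nist.gov/.

\bibitem{P} H.~L. Pedersen, On the asymptotic behaviour of the quantiles in the gamma distribution, arXiv:2309.07234.

\bibitem{SSV} R.~L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, Berlin, 2012.

\bibitem{SS} G. Steinbrecher and W.~T. Shaw, Quantile mechanics, \emph{European J. Appl. Math.} \textbf{19} (2008), 87--112.

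\bibitem{T} N.~M. Temme, Asymptotic inversion of incomplete gamma functions, \emph{Math. Comp.} \textbf{58} (1992), 755--764.

\end{thebibliography}

\end{document}
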